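\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\G}{\mathbf{G}}
\newcommand{\sch}{\mathbf{S}}
\newcommand{\Lab}{\mathbf{L}}
\newcommand{\ddef}{\mathbf{def}}
\newcommand{\nodes}{\mathrm{Nodes}}
\newcommand{\neigh}{\mathit{neigh}}
\newcommand{\Typing}{\mathit{Typing}}
\newcommand{\lst}{\mathit{list}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\AND}{\mathsf{AND}}
\newcommand{\OR}{\mathsf{OR}}
\newcommand{\NOT}{\mathsf{NOT}}
\newcommand{\EMPTY}{\mathsf{EMPTY}}
\newcommand{\sh}[1]{\langle\mathsf{#1}\rangle}
\newcommand{\pr}[1]{\textsf{ex:#1}\,}

\begin{document}

\title{Shapes Schemas with Locally Stratified Negation:
Validation in Time Linear in the RDF Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Shapes schemas are the formal core of the ShEx schema language for RDF.
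Boneva, Labra Gayo and Prud'hommeaux proved that their semantics is well
defined under stratified negation, and gave two validation algorithms. For a
fixed schema, one of these can take quadratic time and the other factorial
time.

We show that a graph $\G$ can be validated against any stratified schema
$\sch$ in deterministic time $2^{O(k)}\,|\sch|^{O(1)}\,|\G|$, on a word RAM
with unit-cost membership tests for value and property sets. Here
$k\le|\sch|$ bounds the number of nested groups in one triple expression that
use an ambiguously assigned property. Under the Exponential Time Hypothesis the
factor $2^{O(k)}$ cannot be lowered to $2^{o(k)}$, even if any polynomial in
$|\G|$ is allowed. The semantics and the algorithm extend to non-stratified
schemas, provided that no cycle through negation is reachable from the nodes
and shapes being checked. The algorithm reads only this reachable part of the
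graph.
\end{abstract}

\section{Introduction}

RDF graphs are often very large, and the schemas that describe them are
comparatively small. A validator should therefore spend a bounded amount of
time per triple, and this amount should grow as slowly as possible with the
schema.

The shapes schemas of Boneva, Labra Gayo and Prud'hommeaux~\cite{blp}, on which
ShEx~2 is based, have two features that stand in the way. Shapes are recursive,
so a node can lose a type because one of its neighbours has lost one. Moreover,
a triple can fit several patterns of a shape, so testing a node means searching
for a distribution of its triples among the patterns. A node with $d$
neighbours may see them lose their types one at a time. Repeating the search
after each loss costs at least $d^2$ steps.

The results of~\cite{blp} are that every schema with stratified negation
determines a maximal correct typing of every graph, and that two algorithms,
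\emph{refine} and \emph{prove}, decide membership in this typing. Neither is
linear, even for the one-line schema $L\to p\,@L$. On a path scanned from its
first node, \emph{refine} removes one association per pass and takes quadratic
time. On a complete directed graph, \emph{prove} makes one call for every
simple path that leaves the start node.

\paragraph{Contributions.}
We define the \emph{ambiguity} $k$ of a schema, a syntactic parameter bounded
by its size (Sect.~\ref{sec:shapes}). We show that the maximal correct typing
is well defined as soon as negation is stratified on the relevant pairs of a
node and a shape, which always holds for the schemas of~\cite{blp}
(Sect.~\ref{sec:semantics}). Our main result is that, under this condition, the
typing can be computed in deterministic time
\[
  2^{O(k)}\cdot|\sch|^{O(1)}\cdot|\G|
\]
on a word RAM with unit-cost membership tests (Theorem~\ref{thm:main} in
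Sect.~\ref{sec:validation}). If only some nodes are to be checked, $|\G|$ is
replaced by the size of the part of the graph on which they depend. Thus every
fixed stratified schema is validated in linear time, and the cost per triple is
polynomial in the schema when $k=O(\log|\sch|)$. The dependence on $k$ is
optimal, up to the constant in the exponent, under the Exponential Time
Hypothesis (Sect.~\ref{sec:optimal}).

\paragraph{Related Work.}
Staworko et al.~\cite{icdt} showed that validation without negation is
NP-complete. They gave polynomial algorithms for expressions without nested
operators, using network flows, and for deterministic single-occurrence
expressions, using intervals. Both classes have $k=0$, and we reuse both
techniques. Ahmetaj et al.~\cite{common} recently classified the data and
combined complexity of recursive ShEx and SHACL; under the semantics considered
here, data complexity is polynomial. ShEx with inheritance~\cite{inherit} is
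validated with the two algorithms of~\cite{blp}. Linear algorithms are
classical for Horn formulas~\cite{dg} and for the alternation-free
$\mu$-calculus~\cite{cs}, which corresponds to the simple shape language
of~\cite{common}. There a counter suffices to maintain each local test. We know
of no earlier linear bound for arbitrary triple expressions.

Our extension of the semantics adapts local stratification~\cite{prz} and
stable models~\cite{gl} to greatest fixed points. Stable and well-founded
semantics for non-stratified SHACL appear in~\cite{stable,wfs}. The main new
ingredient of this paper is algorithmic: a data structure that maintains the
result of matching a triple expression, in linear total time, while types are
removed (Prop.~\ref{prop:monitor}).

This data structure draws on several known ideas. Counting the uses of
subexpressions by linear constraints is standard, see e.g.~\cite{sw}. Repairing
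a bounded assignment along an augmenting path is familiar from cardinality
constraints~\cite{regin}. Basu and Oertel~\cite{bo} bound the length of an
integer cutting-plane process by querying centerpoints. We need points that can
be found in single-exponential time, and obtain them by combining the method of
inscribed ellipsoids~\cite{tke} with the classical parity argument for lattice
points. To compute them we call the recent algorithm of~\cite{milp} for
mixed-integer programming, which improves on~\cite{lenstra,kannan,rr}.

\paragraph{Introductory Example.}
Let $\sh{Any}$ be a shape that holds for all nodes. The schema $\sch_0$ has
four further shapes:
\begin{align*}
\sh{Team}&\to
  \bigl(\pr{member}@\sh{Senior}\,;\ \pr{member}@\sh{Staff}[2;3]\bigr)[1;*]\,;\\
  &\qquad \pr{partner}@\sh{Team}[0;*]\\
\sh{Senior}&\to \pr{workedIn}@\sh{Team}[2;2]\,;\ \pr{workedIn}@\sh{Any}[0;*]\\
\sh{Staff}&\to \pr{workedIn}@\sh{Team}\,;\ \pr{workedIn}@\sh{Any}[0;*]\\
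\sh{InForce}&\to
  \NOT\bigl(\pr{repealedBy}@\sh{InForce}\,;\ \mathsf{IRI}\,@\sh{Any}[0;*]\bigr)
\end{align*}
The members of a team must split into units of one senior and two or three
staff. A senior can fill either role, so the validator has to choose the number
of units and the role of each member. When some node turns out not to be a
team, its former workers may lose types, and these choices have to be revised
in other teams.

The last shape says that a decision is in force unless a decision in force
repeals it. It refers to itself under negation, so~\cite{blp} gives it no
meaning. Our results apply to $\sch_0$ on every graph whose
\textsf{ex:repealedBy} triples form no cycle.

\paragraph{The RDF Graph Model.}
A graph $\G$ is a finite set of triples $(n,p,o)$, with subject $n$, predicate
$p\in\mathsf{IRI}$ and object $o$. Its subjects and objects form the set
$\nodes(\G)$, and $\neigh(n)$ is the set of triples with subject $n$. Running
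times refer to a RAM with words of $\Theta(\log(|\G|+|\sch|))$ bits. Each node
is a record that holds the list $\neigh(n)$ and a pointer, initially null, to
working storage. Testing whether a node or a predicate belongs to a set named
in the schema counts as one step.

\section{Shapes Schemas}
\label{sec:shapes}

We use the language of~\cite{blp}. A schema $\sch=(\Lab,\ddef)$ consists of a
finite set $\Lab$ of labels, also called types, and a shape expression
$\ddef(L)$ for each $L\in\Lab$. Its size $|\sch|$ is its length, with numbers
written in binary.

\paragraph{Shape Expressions.}
These are built with $\AND$, $\OR$ and $\NOT$ from two kinds of atoms: value
descriptions, which specify sets of nodes, and triple expressions. An
occurrence of an atom is \emph{negative} if it lies under an odd number of
negations, and \emph{positive} otherwise.

\paragraph{Triple Expressions.}
These are given by
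\[
 E\ ::=\ P\,@L \ \ \big|\ \ \EMPTY \ \ \big|\ \ (E\mid E)
 \ \ \big|\ \ (E\,;E) \ \ \big|\ \ E[a;b],
\]
where $P\subseteq\mathsf{IRI}$ is a \emph{property set}, $L\in\Lab$,
$a\in\mathbb N$, $b\in\mathbb N\cup\{*\}$ and $a\le b$, reading $*$ as
$\infty$. We call $P\,@L$ a \emph{pattern}. The three operators are
\emph{some-of}, \emph{each-of} and \emph{repetition}. Patterns and
subexpressions always mean occurrences, that is, vertices of the syntax tree.

\begin{definition}[ambiguity]
A pattern of a triple expression $E$ is \emph{contested} if its property set
meets that of another pattern of $E$. A \emph{group} of $E$ is an each-of or a
repetition whose parent is a some-of or a repetition. A group is
\emph{ambiguous} if it contains a contested pattern. The \emph{ambiguity} of a
schema is the largest number of ambiguous groups in one of its triple
expressions.
\end{definition}

\begin{example}
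The only group in $\sch_0$ is the parenthesised each-of in $\sh{Team}$, and
$\sch_0$ has ambiguity~$1$. An expression $E_1[a_1;b_1];\dots;E_r[a_r;b_r]$ in
which each $E_i$ is a some-of of patterns has no groups, however its property
sets overlap. An expression with pairwise disjoint property sets has no
ambiguous groups, however deeply it is nested.
\end{example}

\section{Semantics of Shapes Schemas}
\label{sec:semantics}

Fix a graph $\G$ and a schema $\sch=(\Lab,\ddef)$.

\subsection{Typing and Correct Typing}

An \emph{association} is a pair $(n,L)\in\nodes(\G)\times\Lab$, and a
\emph{typing} is a set of associations. With respect to a typing $T$, a set $N$
of triples \emph{matches}
\begin{itemize}
\item $P\,@L$ if $N=\{(n,p,o)\}$ with $p\in P$ and $(o,L)\in T$;
\item $\EMPTY$ if $N=\emptyset$;
\item $E_1\mid E_2$ if it matches $E_1$ or $E_2$;
\item $E_1;E_2$ if it is the disjoint union of a set matching $E_1$ and a set
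matching $E_2$;
\item $E[a;b]$ if, for some $i$ with $a\le i\le b$, it is the disjoint union of
$i$ possibly empty sets that each match $E$.
\end{itemize}
A triple expression holds at $n$ if $\neigh(n)$ matches it. A value description
holds at $n$ if $n$ is in the set it specifies.

For typings $X,Y$ we write $X,Y\vdash(n,L)$ if $\ddef(L)$ is true at $n$ when
its positive atoms are evaluated with $X$ and its negative atoms with $Y$. This
relation is monotone in $X$. We call $X$ \emph{$Y$-correct} if
$X,Y\vdash\alpha$ for all $\alpha\in X$. A typing $T$ is \emph{correct} in the
sense of~\cite{blp} exactly when it is $T$-correct.

\subsection{Locally Stratified Negation}

The \emph{dependency graph} has the associations as vertices. It has an edge
from $(n,L)$ to $(o,L')$ for each triple $(n,p,o)\in\G$ and each pattern
$P\,@L'$ in $\ddef(L)$ with $p\in P$. The edge is positive or negative
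according to the atom that contains the pattern. Whether $X,Y\vdash\alpha$
depends only on which positive successors of $\alpha$ are in $X$ and which
negative successors are in $Y$. A set of associations is \emph{closed} if no
edge leaves it.

\begin{definition}[local stratification]
A \emph{local stratification} of a closed set $R$ is a map
$\lambda\colon R\to\{1,\dots,h\}$ such that $\lambda(\alpha)\ge\lambda(\beta)$
for every edge from $\alpha\in R$ to $\beta$, with strict inequality for
negative edges. If one exists, $R$ is \emph{locally stratified}.
\end{definition}

A closed set is locally stratified if and only if none of its cycles uses a
negative edge. In that case, numbering its strongly connected components in
reverse topological order gives a local stratification.

A \emph{stratification of the schema}~\cite{blp} is a numbering
$\mathit{strat}$ of the labels such that
$\mathit{strat}(L)\ge\mathit{strat}(L')$ whenever $L'$ occurs in $\ddef(L)$,
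strictly if it occurs in a negative atom. On every graph it gives the local
stratification $\lambda(n,L)=\mathit{strat}(L)$ of the set of all associations.

\subsection{Maximal Correct Typing}

The following proposition contains Proposition~1 and Lemma~2 of~\cite{blp}.

\begin{proposition}
\label{prop:semantics}
Let $\lambda\colon R\to\{1,\dots,h\}$ be a local stratification of a closed set
$R$. Put $R_i=\{\alpha\in R\mid\lambda(\alpha)\le i\}$ and $T_0=\emptyset$.
\begin{enumerate}
\item For $i=1,\dots,h$, among the correct typings $X\subseteq R_i$ with
$X\cap R_{i-1}=T_{i-1}$ there is a greatest one, $T_i$.
\item The typing $T_h$ does not depend on $\lambda$. We call it the
\emph{maximal correct typing} of $R$ and denote it by $\Typing(R)$.
\item If $R'\subseteq R$ is closed, then $\Typing(R')=\Typing(R)\cap R'$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Gamma_R(Y)$ be the union of all $Y$-correct subsets of $R$. By
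monotonicity it is $Y$-correct. Intersecting a $Y$-correct set with a closed
set keeps it $Y$-correct, so for closed $R'\subseteq R$ we have
\begin{equation}
\label{eq:restrict}
 \Gamma_R(Y)\cap R'=\Gamma_{R'}(Y)=\Gamma_{R'}(Y\cap R').
\end{equation}
Each $R_i$ is closed, and its negative edges end in $R_{i-1}$. Hence
\begin{equation}
\label{eq:lower}
 \Gamma_{R_i}(Y)=\Gamma_{R_i}(Y\cap R_{i-1}).
\end{equation}
Define $T_i=\Gamma_{R_i}(T_{i-1})$. We show by induction that
$\Gamma_{R_i}(T_i)=T_i$, which is trivial for $i=0$. By~\eqref{eq:restrict} and
the induction hypothesis,
$T_i\cap R_{i-1}=\Gamma_{R_{i-1}}(T_{i-1})=T_{i-1}$. Then~\eqref{eq:lower}
gives $\Gamma_{R_i}(T_i)=\Gamma_{R_i}(T_{i-1})=T_i$.

A set $X\subseteq R_i$ with $X\cap R_{i-1}=T_{i-1}$ is correct if and only if
it is $T_{i-1}$-correct. So $T_i$ is the greatest such set, which proves
item~1.

We have seen that $T_h$ is a fixed point of $\Gamma_R$. Any fixed point $T$
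satisfies $T\cap R_i=\Gamma_{R_i}(T\cap R_{i-1})$ by~\eqref{eq:restrict}
and~\eqref{eq:lower}, so $T\cap R_i=T_i$ by induction. Thus $T_h$ is the only
fixed point of $\Gamma_R$, an operator that does not involve $\lambda$. This
proves item~2. By~\eqref{eq:restrict}, $T_h\cap R'$ is a fixed point of
$\Gamma_{R'}$, which proves item~3.\qed
\end{proof}

When $R$ is the set of all associations and $\lambda$ comes from a
stratification of the schema, item~1 is the recursion that defines
$\Typing(\G,\sch)$ in~\cite{blp}. So for stratified schemas
$\Typing(R)=\Typing(\G,\sch)\cap R$ for every closed $R$.

\section{Validation}
\label{sec:validation}

For a set $R$ of associations, let $\|R\|$ be the sum of $1+|\neigh(n)|$ over
the nodes $n$ that occur in $R$. Note that $\|R\|\le3|\G|$.

\begin{theorem}
\label{thm:main}
There is a deterministic algorithm with the following behaviour. Its input is a
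schema $\sch$, a graph $\G$ and a nonempty set $Q$ of associations. Let $k$ be
the ambiguity of $\sch$, and let $R$ be the set of associations reachable from
$Q$ in the dependency graph. In time
\[
 2^{O(k)}\cdot|\sch|^{O(1)}\cdot\|R\|
\]
the algorithm decides whether $R$ is locally stratified and, if it is, computes
$\Typing(R)$. In particular, if $\sch$ is stratified, then $\Typing(\G,\sch)$
can be computed in time $2^{O(k)}\,|\sch|^{O(1)}\,|\G|$.
\end{theorem}

\subsection{Refinement with Monitors}

Let $E$ be a triple expression, $N$ a set of triples and $T$ a typing. For
$t=(n,p,o)\in N$, let $\lst(t)$ be the set of patterns $P\,@L$ of $E$ with
$p\in P$ and $(o,L)\in T$. Matching depends on $T$ only through these lists,
since $\{t\}$ matches a pattern $\pi$ exactly when $\pi\in\lst(t)$. We use this
rule to define matching for any lists obtained by \emph{deletions}, where a
deletion removes one pattern from one list.

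A \emph{monitor} for $(E,N)$ receives the initial lists and then a sequence of
deletions. Initially, and after each deletion, it reports whether $N$ matches
$E$. Each deletion may depend on the earlier reports.

\begin{proposition}
\label{prop:monitor}
If $E$ has at most $k$ ambiguous groups, there is a deterministic monitor for
$(E,N)$ whose total time, for its construction and any sequence of deletions,
is $2^{O(k)}\,|E|^{O(1)}\,(|N|+1)$.
\end{proposition}

We prove this in Sects.~\ref{sec:cells}--\ref{sec:monitor}. Given monitors, the
validation algorithm is as follows.
\begin{enumerate}
\item Explore $R$ from $Q$ and compute its strongly connected components
$C_1,\dots,C_h$ in reverse topological order. Stop if a component contains a
negative edge. Set $T=\emptyset$.
\item For $i=1,\dots,h$:
\begin{enumerate}
\item Add $C_i$ to $T$. For each $(n,L)\in C_i$ and each atom $E$ of $\ddef(L)$
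that is a triple expression, start a monitor for $(E,\neigh(n))$ with the lists
given by $T$. Mark the associations of $C_i$ whose definition is false.
\item While $T$ contains a marked association $\beta$, remove $\beta$ from $T$.
For each edge from some $\alpha\in C_i$ to $\beta$, send the corresponding
deletion to the monitor of $\alpha$ concerned. Then evaluate the definitions of
these $\alpha$ from the reports of their monitors, and mark those that are
false.
\end{enumerate}
\item Return $T$.
\end{enumerate}

\begin{proof}[of Theorem~\ref{thm:main}]
Step~1 stops exactly when $R$ is not locally stratified. Otherwise the
components give a local stratification. Let $T_i$ be as in
Prop.~\ref{prop:semantics}, and assume that $T=T_{i-1}$ before iteration $i$.

During this iteration $T\cap R_{i-1}=T_{i-1}$, so an association $\alpha$ is
marked only when $T,T_{i-1}\not\vdash\alpha$. As long as $T\supseteq T_i$,
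monotonicity shows that such an $\alpha$ is not in $T_i$. The inclusion
$T\supseteq T_i$ holds after step~(a), and is therefore preserved. When
step~(b) ends, every association of $T\cap C_i$ has been found true since the
last removal of one of its successors. So $T$ is correct, and $T\subseteq T_i$
by Prop.~\ref{prop:semantics}. Hence $T=T_i$, and the output is $\Typing(R)$.

We give each node reached an array indexed by $\Lab$, store reverse edges, and
keep the marked associations in a queue. The dependency graph on $R$ has size
$|\sch|^{O(1)}\|R\|$, and step~1 takes time of the same form~\cite{tarjan}.
Each edge causes at most one deletion and one evaluation of a Boolean formula
of size at most $|\sch|$. Finally, each node has at most $|\sch|$ monitors,
whose cost is bounded by Prop.~\ref{prop:monitor}.\qed
\end{proof}

\subsection{From Triple Expressions to Assignments}
\label{sec:cells}

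Fix $E$ and $N$. Let $s$ be the number of vertices of $E$, and put $d=|N|$ and
$U=d+1$. From now on a pattern counts as contested only if some triple of $N$
has its predicate in the property sets of both this pattern and another one.
This can be decided with $sd$ membership tests. It can only lower the number of
ambiguous groups, and we now write $k$ for that number.

An expression is \emph{nullable} if $\emptyset$ matches it. This does not
depend on the lists and is computed bottom-up. For a repetition $v=F[a;b]$ put
$b_v=\min(b,U)$. Put $a_v=0$ if $F$ is nullable, and $a_v=\min(a,U)$ otherwise.
Then $a_v\le b_v$.

A \emph{solution} consists of a natural number $x_v$ for each vertex $v$,
called its \emph{count}, and a pattern $\sigma(t)\in\lst(t)$ for each $t\in N$,
such that the root has count $1$ and
\begin{equation}
\label{eq:counts}
\begin{array}{ll}
 x_v=|\sigma^{-1}(v)| & \text{if $v$ is a pattern},\\
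 x_v=x_{v_1}=x_{v_2} & \text{if } v=(v_1;v_2),\\
 x_v=x_{v_1}+x_{v_2} & \text{if } v=(v_1\mid v_2),\\
 a_vx_v\le x_{v_1}\le b_vx_v\qquad & \text{if } v=v_1[a;b].
\end{array}
\end{equation}

\begin{lemma}
\label{lem:counts}
If $N$ matches $E$, there is a solution with all counts at most $U$. If there
is a solution, then $N$ matches $E$.
\end{lemma}

\begin{proof}
Take a derivation of the match. In each use of a repetition, discard the empty
parts together with their derivations. Let $x_v$ be the number of remaining
uses of $v$, and let $\sigma(t)$ be the pattern matched by $\{t\}$. A use of
$F[a;b]$ keeps at most $\min(b,d)$ parts, and it keeps at least $a$ parts if
$F$ is not nullable. So~\eqref{eq:counts} holds. The remaining uses of the
operand of a repetition concern disjoint nonempty sets, so its count is at most
$d$. Any other non-root vertex has at most the count of its parent. Hence all
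counts are at most $U$.

Conversely, take a solution, and let $N_v$ be the set of triples that $\sigma$
sends into the subtree of $v$. We show by induction that $N_v$ is a disjoint
union of $x_v$ sets matching $v$. This is clear at the leaves. For an each-of,
pair the sets of the two operands. For a some-of, take both families. For
$v=v_1[a;b]$, the last line of~\eqref{eq:counts} lets us divide the $x_{v_1}$
sets into $x_v$ bundles, each with between $a_v$ and $b_v\le b$ members. If
$v_1$ is nullable, pad bundles of fewer than $a$ members with empty sets. If it
is not nullable and there is a bundle, then the members of this bundle are
nonempty, so $a_v\le d$ and $a_v=a$. Thus the union of each bundle matches $v$.
At the root we obtain that $N$ matches $E$.\qed
\end{proof}

We now eliminate all counts except those of the ambiguous groups. If some list
is empty, $N$ does not match $E$, so assume that none is.

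\paragraph{Subexpressions without contested patterns.}
A triple whose predicate belongs to the property set of an uncontested pattern
$\pi$ must be sent to $\pi$. So $x_\pi$ equals the number $c_\pi$ of such
triples. Call all other triples \emph{free}; their lists contain only contested
patterns.

Let $v$ contain no contested pattern. Let $I_v$ be the set of values of $x_v$
in those choices of counts in $\{0,\dots,U\}$ for the subtree of $v$ that
satisfy $x_\pi=c_\pi$ and the last three lines of~\eqref{eq:counts}. Then $I_v$
is an interval of integers, independent of the lists, and is computed
bottom-up. It is $\{c_v\}$ for a pattern, $[0,U]$ for $\EMPTY$,
$I_{v_1}\cap I_{v_2}$ for an each-of, and $(I_{v_1}+I_{v_2})\cap[0,U]$ for a
some-of. For a repetition it is empty if $I_{v_1}$ is, and otherwise equals
\[
 \{x\in[0,U]\mid a_vx\le\max I_{v_1}\text{ and }b_vx\ge\min I_{v_1}\}.
\]
Replace each maximal such $v$ by an \emph{interval leaf} labelled $I_v$. If one
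of these intervals is empty, $N$ does not match $E$ by Lemma~\ref{lem:counts},
so assume that none is.

\paragraph{Cells.}
Call the each-of and repetition vertices of the remaining tree \emph{joints}.
Let $z=(z_1,\dots,z_k)$ stand for the counts of the ambiguous groups. A joint
$v$ is the root, an ambiguous group, or a child of an each-of joint. Going down
the tree, we see that its count is a fixed one of the terms $1,z_1,\dots,z_k$,
which we denote by $\xi_v(z)$.

Cut all edges from joints to their children. The tree falls into at most $s$
\emph{cells}. Each cell is a tree, possibly a single vertex, whose inner
vertices are some-ofs and whose leaves are contested patterns, interval leaves
or joints. The count at the top of cell $j$ is the sum of the counts at its
leaves. It has to lie in $[\lo_j(z),\hi_j(z)]$, where this interval is $[1,1]$
at the root, $[\xi_v,\xi_v]$ below an each-of $v$, and $[a_v\xi_v,b_v\xi_v]$
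below a repetition $v$.

Let $g_j(z)$ be the sum of $\xi_v(z)$ over the joints in cell $j$. Let
$[e_j^-,e_j^+]$ be the sum of the intervals at its interval leaves, or $[0,0]$
if there are none. Define the affine functions
\[
 \ell_j(z)=\lo_j(z)-g_j(z)-e_j^+,\qquad u_j(z)=\hi_j(z)-g_j(z)-e_j^-.
\]
They do not depend on the lists, and $\ell_j(z)\le u_j(z)$ for $z\ge0$.

The \emph{profile} of a free triple is the set of cells that contain a pattern
of its list. An \emph{assignment} places each free triple in a cell of its
profile. The \emph{load} $y_j$ is the number of triples placed in cell $j$. A
\emph{candidate} is a vector $z\in\{0,\dots,U\}^k$. An assignment
\emph{witnesses} $z$ if $\ell_j(z)\le y_j\le u_j(z)$ for all $j$, and $z$ is
\emph{feasible} if it has a witness.

\begin{example}
For $\sh{Team}$, the candidate $z$ is the number of units. The cell of the
$\sh{Senior}$ pattern must have load $z$. The cell of the $\sh{Staff}$ pattern
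must have load between $2z$ and $3z$. The cell that consists of the group has
load $0$, and its bounds express $1\le z\le U$.
\end{example}

\begin{lemma}
\label{lem:cells}
If no list and no interval at an interval leaf is empty, then $N$ matches $E$
if and only if some candidate is feasible.
\end{lemma}

\begin{proof}
If $N$ matches $E$, take a solution with counts at most $U$, read off $z$, and
place each free triple $t$ in the cell of $\sigma(t)$. The count at the top of
cell $j$ belongs to both
\[
 y_j+g_j(z)+[e_j^-,e_j^+]\qquad\text{and}\qquad[\lo_j(z),\hi_j(z)].
\]
These two nonempty intervals meet exactly when $\ell_j(z)\le y_j\le u_j(z)$.

Conversely, take a witness of $z$. Send each free triple to a pattern of its
list in its cell, and each other triple to its only pattern. This fixes the
counts of the patterns. Give each joint $v$ the count $\xi_v(z)$. As the two
intervals above meet, we can choose counts $x_v\in I_v$ at the interval leaves
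of each cell $j$ so that the sum over all its leaves lies in
$[\lo_j(z),\hi_j(z)]$. Give each some-of the sum of the counts of its operands,
and extend the counts below the interval leaves by the definition of $I_v$.
This is a solution, so $N$ matches $E$ by Lemma~\ref{lem:counts}.\qed
\end{proof}

\subsection{Testing and Repairing a Candidate}

For a set $J$ of cells, let $\mathit{hit}(J)$ be the number of free triples
whose profile meets $J$, and $\mathit{in}(J)$ the number of those whose profile
is contained in $J$. Every feasible candidate satisfies the Hall inequalities
\begin{equation}
\label{eq:hall}
 \sum_{j\in J}\ell_j(z)\le\mathit{hit}(J),\qquad\qquad
 \sum_{j\in J}u_j(z)\ge\mathit{in}(J).
\end{equation}
These are linear in $z$. Their coefficients and constant terms are integers of
absolute value at most $H=4s^2U$.

We keep a table of the profiles that currently occur, with their
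multiplicities, as a doubly linked list indexed by a binary trie. It has at
most $\tau=\min(d,2^s)$ entries and is updated in time $O(s)$. An assignment is
stored as the numbers $f(\theta,j)$ of triples of profile $\theta$ placed in
cell $j$.

\begin{lemma}
\label{lem:flow}
Let $z$ be a candidate.
\begin{enumerate}
\item From the table, in time $O(s^3(\tau+1))$, one can find a witness of $z$
or an inequality~\eqref{eq:hall} that $z$ violates.
\item Suppose that a witness is stored and one free triple changes to a smaller
nonempty profile. In time $O(s^2)$ one can repair the witness or find an
inequality~\eqref{eq:hall} that $z$ now violates.
\end{enumerate}
\end{lemma}

\begin{proof}
We write $\ell_j,u_j$ for the values at $z$, and put
$\ell_j^+=\max(\ell_j,0)$.

\emph{Item 1.} If $u_j<0$, the second inequality fails for $J=\{j\}$. Otherwise
build a network with an arc from the source to each profile, whose capacity is
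the multiplicity; an unbounded arc from each profile to each of its cells; and
an arc of capacity $\ell_j^+$ from cell $j$ to the sink. Compute a maximum
flow. If its value is less than $\sum_j\ell_j^+$, let $J$ be the set of cells
on the sink side of a minimum cut. The cut has capacity at least
$\mathit{hit}(J)+\sum_{j\notin J}\ell_j^+$. So
$\mathit{hit}(J)<\sum_{j\in J}\ell_j^+$, and the first inequality fails for
$\{j\in J\mid\ell_j>0\}$.

Otherwise raise the capacities into the sink to $u_j$, and continue augmenting
along simple paths. This never lowers the flow on an arc into the sink. If the
final flow saturates the source, it is a witness. If not, let $J$ be the set of
cells on the source side of a minimum cut, and let $d'$ be the number of free
triples. Then $d'-\mathit{in}(J)+\sum_{j\in J}u_j<d'$, so the second inequality
fails.

The network has $O(s(\tau+1))$ arcs, and its simple residual paths have length
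$O(s)$. Hence Dinic's algorithm~\cite{dinic} needs $O(s)$ phases, each of time
$O(s^2(\tau+1))$.

\emph{Item 2.} Let the profile change from $\theta$ to $\theta'$, and let $y_j$
be the loads before the change. Choose $j_0$ with $f(\theta,j_0)>0$ and
decrease this number by one. Now one triple, of profile $\theta'$, is unplaced.
Form a directed graph on the cells and an extra vertex $\star$, with arcs
\begin{itemize}
\item $j\to j'$ if $f(\eta,j)>0$ for some profile $\eta$ that contains $j'$;
\item $j\to\star$ if $y_j<u_j$, and $\star\to j$ if $y_j>\ell_j$.
\end{itemize}
Suppose that there is a simple path, possibly of length zero, from a cell of
$\theta'$ to $j_0$. Place the triple in its first cell. For each of its arcs
$j\to j'$ between cells, move one triple of the corresponding profile $\eta$
from $j$ to $j'$. No cell gives up more than one triple, so this is possible.
The loads are again $y$, except that if the path contains $j\to\star\to j'$,
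the load of $j$ is $y_j+1$ and that of $j'$ is $y_{j'}-1$. We have a witness.

If there is no such path, let $J$ be the set of cells reachable from $\theta'$,
so that $j_0\notin J$. The unplaced triple and all triples placed in $J$ have
their profiles inside $J$. If $\star$ is not reachable, then $y_j=u_j$ on $J$,
and $\mathit{in}(J)\ge1+\sum_{j\in J}u_j$. If $\star$ is reachable, then
$y_j=\ell_j$ on the complement $\bar J$ of $J$, and
$\mathit{hit}(\bar J)\le\sum_{j\in\bar J}\ell_j-1$. In both cases we have a
violated inequality.

For each pair $(j,j')$ we store with the witness a doubly linked list of the
profiles $\eta\ni j'$ with $f(\eta,j)>0$. These lists are built within the time
of item~1, and give the directed graph in time $O(s^2)$. A repair changes
$O(s)$ values of $f$, and each change affects $O(s)$ lists.\qed
\end{proof}

\subsection{Choosing the Candidates}

Keeping a candidate is cheap, whereas replacing it costs a flow computation.
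There are $(U+1)^k$ candidates. We now choose them so that the number of
replacements is logarithmic in $U$.

Let $k\ge1$. In this subsection a \emph{system} $\Pi$ is a finite set of
inequalities $a\cdot z\le b$ that includes $0\le z_i\le U$ for all $i$, and
whose data are integers of absolute value at most $H$. Let
$\Pi^+\subseteq\mathbb R^k$ be the polytope obtained by replacing each $b$ with
$b+\frac12$. Its integer points are exactly the integer solutions of $\Pi$.

Write $|\cdot|$ for the Euclidean norm and $\ball$ for the closed unit ball. An
\emph{ellipsoid} with centre $z$ is a set $z+A\ball$ with $A$ invertible. We
normalise its volume to be $|\det A|$. For an integer solution $z$ of $\Pi$,
let $V_\Pi(z)$ be the largest volume of an ellipsoid in $\Pi^+$ with centre
$z$. Put $\rho=1/(2kH)$. Then
\begin{equation}
\label{eq:range}
 \rho^k\le V_\Pi(z)\le H^k.
\end{equation}
Indeed, $z+\rho\ball\subseteq\Pi^+$. Conversely, if $z+A\ball\subseteq\Pi^+$,
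every row of $A$ has norm at most $(U+1)/2\le H$, and Hadamard's inequality
applies.

\begin{definition}[central solution]
An integer solution $z$ of $\Pi$ is \emph{central} if
$V_\Pi(z)\ge0.99\,V_\Pi(z')$ for every integer solution $z'$ of $\Pi$.
\end{definition}

\begin{lemma}
\label{lem:midpoint}
Let $K,K'$ be ellipsoids with centres $z,z'$, and suppose that $z\notin K'$.
Then the convex hull of $K\cup K'$ contains an ellipsoid $K''$ with centre
$(z+z')/2$ such that $\vol(K'')^2\ge\frac{17}{16}\vol(K)\vol(K')$.
\end{lemma}

\begin{proof}
The statement is invariant under invertible affine maps. Move the midpoint to
the origin, make $K$ a ball, and rotate so that $K'$ is axis-parallel. Then
scale each axis so that the two semi-axes along it add up to $2$. We obtain
\[
 K=-\delta+(I-D)\ball,\qquad K'=\delta+(I+D)\ball,
\]
where $D$ is diagonal with entries $D_i\in(-1,1)$. The product of the two
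volumes is $\det(I-D^2)$.

Fix $a\in\mathbb R^k$. Put $p=|(I-D)a|$, $p'=|(I+D)a|$, $c=\delta\cdot a$ and
$e=(p'-p)/2$. The support function of the convex hull at $a$ is
\[
 \psi(a)=\max(p-c,\ p'+c)=\tfrac12(p+p')+|c+e|.
\]
The triangle inequality gives $\frac12(p+p')\ge|a|$ and $|e|\le|Da|$. Also
$(c+e)^2\ge c^2/2-e^2$, as the difference is $(c+2e)^2/2$. Therefore
$\psi(a)\ge|a|$, and
\[
 \psi(a)^2\ge|a|^2+(c+e)^2\ge a^{\top}Wa,
 \qquad\text{where } W=I-D^2+\tfrac12\delta\delta^{\top}.
\]
So the convex hull contains both $\ball$ and $W^{1/2}\ball$.

If some $|D_i|\ge\frac13$, then $\det(I-D^2)\le\frac89$, and we take
$K''=\ball$. Otherwise $(1+D_i)/(1-D_i)\ge\frac12$ for all $i$. Since
$-\delta\notin K'$, we have $\sum_i\delta_i^2/(1+D_i)^2>\frac14$, and hence
$\sum_i\delta_i^2/(1-D_i^2)>\frac18$. It follows that
\[
 \det W=\det(I-D^2)\Bigl(1+\frac12\sum_i\frac{\delta_i^2}{1-D_i^2}\Bigr)
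 \ge\frac{17}{16}\det(I-D^2),
\]
and we take $K''=W^{1/2}\ball$.\qed
\end{proof}

\begin{lemma}
\label{lem:rounds}
Let $\Pi_1\subseteq\dots\subseteq\Pi_r$ be systems, and let $z^{(i)}$ be a
central solution of $\Pi_i$. If $z^{(i)}$ violates $\Pi_{i+1}$ for all $i<r$,
then $r=O(2^kk\log(kH))$.
\end{lemma}

\begin{proof}
Let $K_i\subseteq\Pi_i^+$ be an ellipsoid with centre $z^{(i)}$ and volume
$V_i=V_{\Pi_i}(z^{(i)})$. Suppose that $i<j$ and $z^{(i)}\equiv z^{(j)}$ modulo
$2$ in every coordinate. Both $K_i$ and $K_j$ lie in $\Pi_i^+$, and
$z^{(i)}\notin K_j$ because $z^{(i)}\notin\Pi_j^+$. The midpoint of the two
centres is an integer solution of $\Pi_i$. Lemma~\ref{lem:midpoint} and the
centrality of $z^{(i)}$ give $(V_i/0.99)^2\ge\frac{17}{16}V_iV_j$, so
$V_j\le0.97\,V_i$. By~\eqref{eq:range}, each of the $2^k$ parity classes occurs
$O(k\log(H/\rho))$ times.\qed
\end{proof}

To find central solutions we use the following result.

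\begin{theorem}[\cite{milp}]
\label{thm:milp}
A mixed-integer linear program with rational data of encoding length $B$, with
$k$ integer variables and any number of real variables, can be solved
deterministically in time $2^{O(k)}B^{O(1)}$.
\end{theorem}

\begin{lemma}
\label{lem:central}
Given a system $\Pi$ of $m$ inequalities, one can find a central solution, or
determine that there is no integer solution, in deterministic time
$2^{O(k)}(m\log H)^{O(1)}$.
\end{lemma}

\begin{proof}
By Cholesky factorisation, every ellipsoid is $z+A\ball$ with $A$ lower
triangular and with positive diagonal. Its volume is $\prod_iA_{ii}$. It lies
in $\Pi^+$ if and only if $|A^{\top}a|\le b+\frac12-a\cdot z$ for each
inequality $a\cdot z\le b$ of $\Pi$. We approximate the volume and these
conditions by piecewise linear ones.

Let $M=200k$ and $\gamma=1+1/M$, and let $q$ be the least integer with
$\gamma^q\ge(H/\rho)^k$. Let $\varphi$ be the function on
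$[\gamma^{-q},\gamma^q]$ that satisfies $\varphi(\gamma^i)=i$ for integers $i$
and is linear between these points. It is concave, and
$\log_\gamma x-1\le\varphi(x)\le\log_\gamma x$.

The program has integer variables $z$, subject to $\Pi$, and a real lower
triangular matrix $A$ with diagonal entries in $[\gamma^{-q},\gamma^q]$. For
each inequality $a\cdot z\le b$ of $\Pi$, abbreviate $c=b+\frac12-a\cdot z$ and
$y=A^{\top}a$. Note that $c\ge\frac12$. Add new real variables $w_1,\dots,w_k$
and the linear constraints
\begin{equation}
\label{eq:linear}
 -c\le y_i\le c,\qquad w_i\ge2\mu y_i-\mu^2c,\qquad \sum_iw_i\le c,
\end{equation}
for all $i$ and all multiples $\mu$ of $1/M$ in $[-1,1]$. Maximise
$\sum_i\varphi(A_{ii})$. Since $\varphi$ is a minimum of $2q$ affine functions,
this objective is made linear by $k$ further real variables. The program has
$k$ integer variables and encoding length polynomial in $m$, $k$ and $\log H$.
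We solve it by Theorem~\ref{thm:milp}.

Observe that $2\mu y_i-\mu^2c=y_i^2/c-c\,(y_i/c-\mu)^2$. So if $|y|\le c$,
then~\eqref{eq:linear} holds with $w_i=y_i^2/c$. Conversely,
if~\eqref{eq:linear} holds, choosing $\mu$ within $1/M$ of $y_i/c$ gives
$w_i\ge y_i^2/c-c/M^2$. Then $|y|^2\le c^2(1+k/M^2)$.

If $\Pi$ has no integer solution, the program is infeasible. Otherwise let
$z^*+A^*\ball$, in triangular form, have the largest volume among the
ellipsoids in $\Pi^+$ with integer centre. The diagonal entries of $A^*$ are at
most $H$ and have product at least $\rho^k$, so they lie in
$[\gamma^{-q},\gamma^q]$. Thus $(z^*,A^*)$ extends to a feasible point of the
program. An optimal point $(z,A)$ therefore has
$\det A\ge\gamma^{-k}\det A^*$. Moreover, $z+(1+k/M^2)^{-1/2}A\ball$ lies in
$\Pi^+$. Hence
\[
 V_\Pi(z)\ge\exp\Bigl(-\frac kM-\frac{k^2}{2M^2}\Bigr)\det A^*
 \ge0.99\det A^*,
\]
and $z$ is central.\qed
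\end{proof}

\subsection{The Monitor}
\label{sec:monitor}

\begin{proof}[of Prop.~\ref{prop:monitor}]
The monitor first computes the intervals, the cells and the table of profiles,
in time $|E|^{O(1)}(d+1)$. If the interval at an interval leaf is empty, or as
soon as a list is empty, it reports false from then on. Apart from this, it
keeps the table up to date and runs the following loop, starting with the
system $\Pi=\{0\le z_i\le U\mid 1\le i\le k\}$.
\begin{enumerate}
\item Find a central solution $z$ of $\Pi$ by Lemma~\ref{lem:central}. If there
is no integer solution, report false from now on.
\item Test $z$ by Lemma~\ref{lem:flow}(1). If this yields a violated
inequality, add it to $\Pi$ and go to step~1.
\item Report true and wait for a deletion. If the deletion changes a profile,
apply Lemma~\ref{lem:flow}(2). If this yields a violated inequality, add it to
$\Pi$ and go to step~1. Otherwise repeat step~3.
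\end{enumerate}
For $k=0$ there is just one candidate. Step~1 then returns it on the first
visit, and reports false on the second.

An inequality added to $\Pi$ holds for all candidates that are feasible at that
moment. Deletions never make a candidate feasible. So at all times every
feasible candidate satisfies $\Pi$, and the report false is right by
Lemma~\ref{lem:cells}. The report true is made only when a witness is stored.

There are at most $sd$ deletions, so step~3 takes total time $O(s^3(d+1))$. By
Lemma~\ref{lem:rounds} and $H=4s^2(d+1)$, steps~1 and~2 are executed at most
\[
 r=2^k\,s^{O(1)}\log(d+2)
\]
times, and $\Pi$ never has more than $2k+r$ inequalities. All executions of
step~1 together take time $2^{O(k)}s^{O(1)}\log^{O(1)}(d+2)$, and a fixed power
of $\log(d+2)$ is $O(d+1)$. All executions of step~2 together take time
$O(rs^3(\tau+1))$, where $\tau=\min(d,2^s)$. It remains to check that
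\[
 (\tau+1)\log(d+2)=O(s\,(d+1)).
\]
If $d\le4^s$, this follows from $\log(d+2)=O(s)$ and $\tau\le d$. If $d>4^s$,
it follows from $\tau\le\sqrt d$.\qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
Theorem~\ref{thm:milp} is needed only for the form of the factor $2^{O(k)}$.
With the classical algorithms~\cite{lenstra,kannan} in its place, the same
proof gives time $g(k)\,|\sch|^{O(1)}\,\|R\|$ for a computable function $g$.
\end{remark}

\subsection{On Optimality of the Validation Algorithm}
\label{sec:optimal}

Linear time in the graph is necessary, since accepting a node for
$L\to p\,@\sh{Any}[0;*]$ requires reading all of its triples. We turn to the
dependence on $k$. Call a schema \emph{iteration-free} if every repetition that
properly contains an ambiguous group has upper bound at most $1$. ETH and SETH
denote the Exponential Time Hypothesis and its strong form.

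\begin{proposition}
\label{prop:optimal}
\begin{enumerate}
\item For iteration-free schemas, Theorem~\ref{thm:main} holds with time
$2^k\,|\sch|^{O(1)}\,\|R\|$.
\item Under ETH, no algorithm decides whether a given node has a given shape in
time $2^{o(k)}(|\sch|+|\G|)^{O(1)}$. Under SETH, none does so in time
$(2-\varepsilon)^k(|\sch|+|\G|)^{O(1)}$, for any $\varepsilon\in(0,1)$. Both
statements hold already for iteration-free schemas without recursion or
negation.
\end{enumerate}
\end{proposition}

\begin{proof}
For an iteration-free schema, \eqref{eq:counts} forces the count of every
ambiguous group to be $0$ or $1$. In step~1 of the monitor we can therefore go
through $\{0,1\}^k$ in any fixed order. A rejected candidate stays infeasible,
so there are at most $2^k$ tests, each of time $O(s^3(d+1))$. This proves
item~1.

For item~2 we reduce from Hitting Set. Given nonempty sets
$X_1,\dots,X_m\subseteq\{1,\dots,r\}$ and $1\le c\le r$, the question is
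whether some set of exactly $c$ elements meets every $X_j$. Up to factors
polynomial in the input, this problem has no $2^{o(r)}$ algorithm under
ETH~\cite{ipz}, and no $(2-\varepsilon)^r$ algorithm under SETH~\cite{cygan}.

Take distinct predicates $p_0,\dots,p_m$. The graph has a single subject $n$,
with $c$ triples of predicate $p_0$ and $|X_j|$ triples of predicate $p_j$ for
each $j\ge1$. Define $\sh{Any}$ by the value description of all nodes, and
write $\pi_j$ for $p_j\,@\sh{Any}$. Let $F_i$ be the each-of of $\pi_0$ and all
$\pi_j$ with $i\in X_j$. Put
\[
 L\to F_1[0;1]\,;\dots;F_r[0;1]\,;\
 \pi_1[0;|X_1|-1]\,;\dots;\pi_m[0;|X_m|-1].
\]
Only the $F_i$ can be groups, so the schema is iteration-free and $k\le r$.
Suppose that exactly the $F_i$ with $i\in Y$ are used. They consume $|Y|$
triples of predicate $p_0$ and leave $|X_j|-|X_j\cap Y|$ triples of predicate
$p_j$. This extends to a match if and only if $|Y|=c$ and $Y$ meets every
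$X_j$. So $n$ has shape $L$ if and only if the instance is positive.\qed
\end{proof}

\section{Conclusion}

Under stratified negation, and more generally under locally stratified
negation, an RDF graph can be validated against a shapes schema in time linear
in the part of the graph concerned. The cost per triple is polynomial in the
schema and single-exponential in its ambiguity. Under ETH the latter dependence
cannot be made subexponential.

Two questions remain. The first is the best base of the exponential, which
Prop.~\ref{prop:optimal} determines under SETH only for iteration-free schemas.
The second concerns dependency cycles with an even number of negations. There
the lists of a monitor would have to grow, so that earlier inequalities would
cease to be valid. We do not know whether the bound of
Prop.~\ref{prop:monitor} can be achieved in that setting.

\end{document}
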